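# When autonomous choice must be efficient: guarantees under Pareto optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of indivisible items among $n$ agents with additive valuations and item values in $[0,1]$. The agents arrive in a known, imposed order, and each takes a favorite part of a partition of the remaining items. Gupta, Jain, Seetharaman and Zehavi showed that, when valuations are positive or shares are large, rebundling between arrivals guarantees every agent her proportional share up to an additive $O(\log n)$. We ask what can be guaranteed if the outcome must also be Pareto optimal.

In general, almost nothing can. There are instances with positive valuations and no ties in which every weakly Pareto optimal outcome, under any rebundling, gives the last agent a $2^{-\Omega(n)}$ fraction of her share. That share can be arbitrarily large.

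Guarantees return when the *smallest* proportional share $P$ is large. If $P>3\ln n$, a polynomial-time algorithm that rebundles enforces a fractionally Pareto optimal outcome in which each agent loses an $O((\log n)/P)$ fraction of her share, plus one unit. If $P\ge 3n/2$, one fixed partition does the same with a loss of $O(n/P)$. Both rates are optimal up to constant factors: the first for fractional Pareto optimality, and the second even for weak Pareto optimality.

## 1 Introduction

Fairness and efficiency are the two basic demands on an allocation of indivisible items. When bundles are assigned centrally and valuations are additive, they are compatible. We examine whether they remain so when the agents pick the bundles themselves.

An instance has agents $[n]$, items $[m]$, and additive valuations $v_i$ with $0\le v_i(g)\le 1$. The proportional share of agent $i$ is $\mathsf{PROP}_i=v_i([m])/n$. We use the model of Gupta, Jain, Seetharaman and Zehavi [GJSZ26]. Agents arrive in the order $1,\dots,n$, and the mechanism knows the order and the valuations. Agent $i$ is shown a partition of the remaining items into $n-i+1$ possibly empty parts, and leaves with a part $A_i$ that she values most.

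An allocation $A=(A_1,\dots,A_n)$ is an *outcome* if it arises in this way for some choice of partitions and some tie-breaking. It is a *static outcome* if it arises from one partition that is never rebundled.

We use three notions of efficiency, each stronger than the one before. An allocation is

- *weakly Pareto optimal* (weakly PO) if no allocation is strictly better for every agent;
- *Pareto optimal* (PO) if no allocation is at least as good for everyone and better for someone;
- *fractionally Pareto optimal* (fPO) if not even a fractional allocation is.

Call an instance *generic* if no agent gives the same value to two different sets of items. In particular, all item values are then positive. On a generic instance, any two of autonomy, efficiency and near-proportionality are easy to obtain together. Round-Robin gives a static outcome with $v_i(A_i)\ge\mathsf{PROP}_i-1$ for all $i$. Some fPO allocation meets the same bound [BK19]. Putting all items in one part gives a PO static outcome. Our question concerns all three.

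> *How much of her proportional share can each agent be guaranteed if the outcome of autonomous choice must be Pareto optimal?*

### 1.1 Our contribution

#### Impossibility in the general setting

Our main result holds for every mechanism, even one that rebundles at each step and has unlimited running time.

**Theorem 1.1.** *For every $n\ge 9$ and $Q>0$, there is a generic instance with $\mathsf{PROP}_n\ge Q$ in which every weakly PO outcome satisfies*
$$v_n(A_n)<2n\,(5/6)^{\lfloor (n-3)/6\rfloor}\cdot\mathsf{PROP}_n .$$

Thus, for large $n$, efficiency rules out a guarantee of $\mathsf{PROP}_i-f(n)$ for every function $f$. It even rules out $\mathsf{PROP}_i/\mathrm{poly}(n)-f(n)$.

#### Guarantees when every share is large

The instances of Theorem 1.1 contain agents for whom one item is worth a large part of their share. Excluding such agents restores strong guarantees.

**Theorem 1.2.** *Let $P=\min_i\mathsf{PROP}_i$. There are polynomial-time algorithms under which every arriving agent has a unique favorite part, the outcome is fPO, and the following hold for every agent $i$.*

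1. ***With rebundling:*** *if $P>3\ln n$, then $v_i(A_i)\ge\left(1-\frac{3\ln n}{P}\right)\mathsf{PROP}_i-1$.*
2. ***With a fixed partition:*** *if $P\ge 3n/2$, then $v_i(A_i)\ge\left(1-\frac{3n}{2P}\right)\mathsf{PROP}_i-1$.*

Suppose the shares exceed $3\ln n$ and are within a constant factor of each other. Then the first part adds fPO to the $\mathsf{PROP}_i-O(\log n)$ guarantee of [GJSZ26].

#### Matching lower bounds

The rate $n/P$ for a fixed partition cannot be improved, even under the weakest notion of efficiency.

**Theorem 1.3.** *For all integers $n\ge1000$ and $P\ge1$, there is a generic instance with every share equal to $P$ in which every weakly PO static outcome satisfies*
$$v_n(A_n)<\Bigl(1+\frac{n}{10^4P}\Bigr)^{-1}P .$$

For equal shares $P\ge 3n/2$, the worst-case additive loss of an efficient fixed partition is therefore $\Theta(n)$. This exceeds the $\Theta(\sqrt n)$ discrepancy barrier, which is the cost of making *every* part good for *every* agent.

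The theorem also gives rebundling a new role. Without efficiency, generic instances do not need it. With efficiency, and equal shares $P=\lceil\ln^2 n\rceil$, rebundling secures a $1-o(1)$ fraction of each share, while a fixed partition may secure only an $o(1)$ fraction.

Finally, the rate $(\log n)/P$ is optimal for fPO outcomes. It is governed by the smallest share even for an agent whose own share is huge.

**Theorem 1.4.** *For all integers $n\ge21$ and $Q\ge P\ge1$, there is an instance with $\mathsf{PROP}_n=Q$ and all other shares equal to $P$ in which every fPO outcome satisfies*
$$v_n(A_n)<\Bigl(1+\frac{\ln n-3}{2P}\Bigr)^{-1}Q .$$

**Organization of the paper.** Section 2 collects basic facts, and Section 3 discusses earlier work. Section 4 proves Theorem 1.2. Sections 5, 6 and 7 prove Theorems 1.1, 1.3 and 1.4, respectively.

## 2 Preliminaries

**Observation 2.1.** *In an outcome $A$, every agent $i<n$ satisfies:*

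*(a) $v_i(A_i)\ge v_i(g)$ for each item $g$ held by a later agent;*

*(b) $v_i(A_i)\ge\frac1{n-i}\sum_{j>i}v_i(A_j)$.*

*Moreover:*

*(c) an allocation is a static outcome if and only if $v_i(A_i)\ge v_i(A_j)$ whenever $i<j$.*

*Proof.* The $n-i$ parts that agent $i$ declines partition $\bigcup_{j>i}A_j$, and she values each at most as much as $A_i$. This gives (a) and (b). Without rebundling, these parts are $A_{i+1},\dots,A_n$, which gives (c). ∎

We use three known tools. The first is the standard description of fPO allocations; see [SS22].

**Proposition 2.2.** *An allocation is fPO if and only if there are weights $\mu_1,\dots,\mu_n>0$ such that each item $g$ is held by an agent maximizing $\mu_iv_i(g)$.*

**Proposition 2.3** (Fisher equilibrium [EG59, Orl10]). *Suppose every agent values some item and every item is valued by some agent. Given rational budgets $b_i>0$, one can compute in polynomial time a complete fractional allocation $x$, prices $p(g)>0$ and numbers $\alpha_i>0$ with the following properties. Each agent spends her budget: $\sum_g p(g)x_{ig}=b_i$. For all $i$ and $g$ we have $v_i(g)\le\alpha_ip(g)$, with equality if $x_{ig}>0$.*

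**Proposition 2.4** (Rounding [BCKM13]). *Given a complete fractional allocation $x$, one can compute in polynomial time an allocation $A$ such that $g\in A_i$ only if $x_{ig}>0$, and $|v_i(A_i)-\sum_g v_i(g)x_{ig}|\le1$ for every $i$.*

Multiplying an agent's valuation by a positive constant does not affect which allocations are outcomes or are efficient. It also preserves $v_i(A_i)/\mathsf{PROP}_i$. We therefore describe our hard instances in convenient units and rescale them at the end. Ties are removed as follows.

**Lemma 2.5.** *Consider an instance with positive shares and all item values below $1$. Suppose every weakly PO outcome has $v_n(A_n)<\theta\,\mathsf{PROP}_n$. Then the same holds for some generic instance with the same shares. The statement also holds for static outcomes.*

*Proof.* Fix an allocation $A$. Each of the following conditions defines a closed set of valuation profiles: $A$ is a (static) outcome; $A$ is weakly PO; and $v_n(A_n)\ge\theta\,\mathsf{PROP}_n$. There are finitely many allocations, so the hypothesis on outcomes persists in a neighborhood of the given profile. Choose a generic profile close enough to it, and rescale each valuation to restore its share. ∎

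## 3 Related work

The model and the idea of rebundling are due to Gupta et al. [GJSZ26]. They guarantee $\mathsf{PROP}_i-\lceil\log n\rceil$ for positive valuations, and $\mathsf{PROP}_i-2\lceil\log i\rceil-1$ when each $\mathsf{PROP}_i\ge2\lceil\log i\rceil+2$. Building on [MS22, MM26], they also establish the $\Theta(\sqrt n)$ barrier mentioned above. They do not consider efficiency.

For assigned bundles, Caragiannis et al. [CKM+19] proved that PO is compatible with envy-freeness up to one item (EF1). Barman and Krishnamurthy [BK19] obtained fPO with proportionality up to one item by rounding a Fisher equilibrium. Section 4 follows their approach, and what is new there is the choice of budgets. Slightly unequal budgets appear in the work of Budish [Bud11], and are studied further in [BNT21, Seg20].

The closest earlier question is due to Freeman, Shah and Vaish [FSV20]. They asked whether, for a given priority order, some EF1 and PO allocation has no envy towards agents of lower priority. Such an allocation is a static outcome with $v_n(A_n)\ge\mathsf{PROP}_n-1$, so Theorem 1.1 implies a negative answer. Our theorem excludes much more, since rebundling permits envy towards later agents and the fairness requirement is exponentially weaker. Bu et al. [BLL+23] study EF1 with a prioritized set of agents, mainly for non-additive valuations.

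It matters that the order is imposed. The envy graph of a PO allocation is acyclic, so the allocation of [BK19] is a static outcome for *some* order.

## 4 When every proportional share is large

In this section we prove Theorem 1.2. Items that nobody values may be added to $A_1$ at no cost, so we assume there are none. Write $\varepsilon=1/P$ and $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. We use the identity
$$H_0+\dots+H_{k-1}=k(H_k-1).\tag{1}$$

**Algorithm overview.** We give earlier agents larger budgets in a market and round its equilibrium. Rounding moves each agent's spending by at most $\varepsilon$. For a fixed partition, each budget must exceed *every* later budget by a margin. With rebundling, it need only exceed their *average*, because the later items can be spread evenly before the agent sees them. The margins then add up to a harmonic sum.

**Algorithm 1.**

1. With rebundling, set $b_i=1+3\varepsilon(1+H_{n-i}-H_n)$. For a fixed partition, set $b_i=1+3\varepsilon\left(\frac{n+1}2-i\right)$.
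2. Compute $(x,p,\alpha)$ by Proposition 2.3, and round $x$ to $A$ by Proposition 2.4.
3. For a fixed partition, present $(A_1,\dots,A_n)$.
4. With rebundling, when agent $i$ arrives, start with $n-i$ empty parts. Insert the items of $\bigcup_{j>i}A_j$ one at a time, each into a part of currently least $v_i$-value. Present these parts together with $A_i$.

In both cases the budgets sum to $n$; in the first case this follows from (1). They are at least $1-3\varepsilon\ln n$ and $1-3\varepsilon(n-1)/2$, respectively. Hence they are positive under the hypotheses of the theorem.

**Lemma 4.1.** *The allocation $A$ is fPO. For every $i$, we have $\alpha_i\ge\mathsf{PROP}_i$,*
$$v_i(A_i)\ge\alpha_ib_i-1\ge\alpha_i(b_i-\varepsilon),\qquad\text{and}\qquad p(A_i)\le b_i+\varepsilon .$$

*Proof.* Each item goes to an agent maximizing $v_i(g)/\alpha_i$, so $A$ is fPO. The prices sum to $n$, so $v_i([m])\le\alpha_in$. Thus $\alpha_i\ge\mathsf{PROP}_i\ge P$, and $1\le\alpha_i\varepsilon$. Agent $i$ has value $\alpha_ib_i$ under $x$ and value $\alpha_ip(A_i)$ under $A$. These differ by at most $1$, which gives the remaining bounds. ∎

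**Lemma 4.2.** *When agent $i$ arrives, $A_i$ is her unique favorite part.*

*Proof.* By induction, the earlier agents have taken $A_1,\dots,A_{i-1}$. Let $k=n-i$. We may assume $k\ge1$.

For a fixed partition, every $j>i$ has $b_j\le b_i-3\varepsilon$. Therefore
$$v_i(A_j)\le\alpha_i\,p(A_j)\le\alpha_i(b_i-2\varepsilon)<v_i(A_i).$$

With rebundling, (1) shows that the later budgets have average exactly $b_i-3\varepsilon$. So $T=v_i(\bigcup_{j>i}A_j)$ satisfies $T/k\le\alpha_i(b_i-2\varepsilon)$. We now use Graham's list-scheduling argument [Gra66]. If $g$ was the last item inserted into a part, that part was worth at most $(T-v_i(g))/k$ just before. Its final value is therefore strictly less than
$$T/k+1\le\alpha_i(b_i-\varepsilon)\le v_i(A_i).\qquad∎$$

The outcome is thus $A$, and $v_i(A_i)\ge b_i\,\mathsf{PROP}_i-1$ by Lemma 4.1. The lower bounds on the budgets complete the proof of Theorem 1.2.

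## 5 Impossibility of an efficient guarantee in general

In this section we prove Theorem 1.1.

### Construction and proof overview

We build a group of six agents that acts as an amplifier. If each member must receive value $10$, then efficiency forces one of them to hold an item that certain earlier agents value at $12$. Those agents saw the item on the table, so each of them must receive value $12$. Chaining such groups makes the demands grow exponentially towards the front of the queue.

**Money and trades.** The instances of Sections 5 and 6 contain many small items, each worth $\delta$ to every agent. We call these items *money*, and measure money by its value.

A *trade* is a reallocation that makes nobody worse off and leaves a positive amount of money, its *profit*, unassigned. An agent who *buys* an item gives up the stated amount of money and receives the item. An agent who *is paid* for an item does the reverse.

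In each construction, all stated values, payments and profits come from a finite list of rationals that does not depend on $\delta$. We choose $\delta$ so that all of them are integer multiples of $\delta$ and every profit is at least $n\delta$. Such a $\delta$ can be arbitrarily small. A profit can then be shared among all agents, so **a weakly PO allocation admits none of the trades below.**

### 5.1 The gadget

A *gadget of scale $\lambda$* has four items $g,h,s,z$ and six members, who arrive in the order of the rows below. The table lists values in units of $\lambda$. Agents outside the gadget value these four items at $0$.

| | $g$ | $h$ | $s$ | $z$ |
|---|---|---|---|---|
| $a_1$ | 13 | 0 | 7 | 0 |
| $a_2$ | 20 | 0 | 0 | 10 |
| $a_3$ | 0 | 20 | 10 | 10 |
| $d_1$ | 10 | 0 | 0 | 0 |
| $d_2$ | 0 | 10 | 0 | 0 |
| $d_3$ | 0 | 0 | 3 | 3 |

Fix an allocation. For a member $y$, let $u_y$ be her money plus her value for those of $g,h,s,z$ that she holds. A *prize* is an item that every member values at $60\lambda$, and that is held by a non-member who values it at most $12\lambda$.

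**Lemma 5.1.** *Suppose that a weakly PO allocation satisfies:*

*(G1) $u_y\ge10\lambda$ for every member $y$;*

*(G2) if a member holds $e\in\{g,h,s,z\}$, then $u_y\ge v_y(e)$ for every earlier member $y$.*

*Then there is no prize.*

*Proof.* We work in units of $\lambda$, and suppose that a prize exists. Call $d_1,d_2,d_3$ *dealers*. Each gadget item is valued by exactly one dealer, and we call that value its *price*. By (G1), each dealer has enough money to buy, at their prices, all the gadget items that she values and does not hold. We first establish three facts.

**(i) No gadget item is held by an agent who values it at $0$.** Otherwise its dealer buys it, and the whole price is profit.

**(ii) Each of $a_1,a_2,a_3$ has wealth below $13$.** Here *wealth* means money plus the total price of the gadget items held. Suppose one of them has wealth at least $13$. Let the dealers buy all her gadget items, and take enough of her money to bring the amount collected to at least $13$. Pay $12$ for the prize and give it to her. She loses at most $40+13$ and gains $60$, and the profit is at least $1$.

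In particular, if one of these three agents holds $g$ or $h$, she holds no other gadget item.

**(iii) The gadget items of $a_3$ are exactly $\{h\}$ or exactly $\{s,z\}$.** By (i), item $h$ is held by $a_3$ or $d_2$. So $u_{a_3}\ge20$, using (G2) in the latter case. Suppose $a_3$ does not hold $h$. With just one of $s,z$ she has at least $10$ in money, and with neither she has at least $20$. Both contradict (ii). By (i), she does not hold $g$.

In the same way, $g$ is held by $a_1$, $a_2$ or $d_1$, so $u_{a_1}\ge13$. There are three cases.

* **Case 1: $a_1$ holds $g$, and $a_3$ holds $h$.** Neither holds $s$, so $d_3$ does. Let $d_1$ buy $g$ for $10$, and pay $d_3$ the amount $3$ for $s$. Give $a_1$ the item $s$ and $6$ in money, which replaces the value of $g$. The profit is $10-3-6=1$.

* **Case 2: $a_1$ holds $g$, and $a_3$ holds $s$ and $z$.** Then $d_2$ holds $h$. Agent $a_2$ holds no gadget item, so she has at least $10$ in money by (G1). Let $a_2$ buy $z$ for $10$, and let $d_3$ buy $s$ for $3$. Pay $d_2$ the amount $10$ for $h$, and give $h$ to $a_3$. The profit is $3$.

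* **Case 3: $a_1$ does not hold $g$.** By (ii) and $u_{a_1}\ge13$, she holds $s$ and at least $6$ in money. By (iii), $a_3$ holds $h$ and not $z$.

  If $d_1$ held $g$, then (G2) would give $u_{a_2}\ge20$. Agent $a_2$ would then hold either $z$ and at least $10$ in money, or at least $20$ in money, contradicting (ii). So $a_2$ holds $g$ and not $z$, and $z$ is held by $d_3$.

  Take $s$ and $6$ in money from $a_1$, and pay $d_3$ the amount $3$ for $z$. Give $s$ and $z$ to $a_3$ in place of $h$, and let $d_2$ buy $h$ for $10$. Pay $12$ for the prize and give it to $a_1$. The profit is $6-3+10-12=1$.

Each case contradicts weak Pareto optimality. ∎

### 5.2 Chaining the gadgets

Choose $L\ge1$ with $N=n-6L-2\ge1$, and let $\lambda_\ell=(6/5)^{\ell-1}$. The agents arrive in the following order:

- $N$ *leaders*, who form level $L+1$;
- levels $L,L-1,\dots,1$, where level $\ell$ is a gadget of scale $\lambda_\ell$;
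- agent $n-1$, who forms level $0$;
- agent $n$.

Besides the gadget items, there is money of total value $M<10N\lambda_{L+1}$, and there are items $F_0,\dots,F_L$. They are valued as follows, and all other values for them are $0$.

- Item $F_0$ is worth $11$ to agent $n-1$.
- For $1\le\ell\le L$, item $F_\ell$ is worth $60\lambda_\ell$ to the agents of level $\ell$.
- For $0\le\ell\le L$, item $F_\ell$ is worth $10\lambda_{\ell+1}$ to the agents of level $\ell+1$.

In particular, agent $n$ values only money, and her share is $M/n$.

**Lemma 5.2.** *In every weakly PO outcome, $v_n(A_n)<11$.*

*Proof.* Suppose agent $n$ holds at least $11$ in money. We show by induction that each $F_\ell$ is held in level $\ell$.

By Observation 2.1(b), $v_{n-1}(A_{n-1})\ge11$. If agent $n-1$ does not hold $F_0$, she has at least $11$ in money. She can then buy $F_0$ for $11$ while its holder is paid $10$, for a profit of $1$. So she holds $F_0$.

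Let $1\le\ell\le L$. Suppose that $F_{\ell-1}$ is held in level $\ell-1$, but $F_\ell$ is not held in level $\ell$. Then $v_y(A_y)=u_y$ for every member $y$ of level $\ell$. Observation 2.1(a) gives (G1) when applied to $F_{\ell-1}$, and (G2) when applied to the gadget items. The holder of $F_\ell$ values it at most $10\lambda_{\ell+1}=12\lambda_\ell$. So $F_\ell$ is a prize, contradicting Lemma 5.1.

Thus $F_L$ is held in level $L$. The leaders value only $F_L$ and money. By Observation 2.1(a), each of them holds at least $10\lambda_{L+1}$ in money. The total exceeds $M$, a contradiction. ∎

*Proof of Theorem 1.1.* Take $L=\lfloor(n-3)/6\rfloor$ and $M=9(6/5)^L$. By Lemma 5.2, every weakly PO outcome has
$$v_n(A_n)/\mathsf{PROP}_n<11n/M<2n(5/6)^L .$$
Agent $n$'s share is $M/(n\delta)$ times her largest item value. So, for small $\delta$, we can rescale the valuations to make all item values less than $1$ and $\mathsf{PROP}_n\ge Q$. Lemma 2.5 completes the proof. ∎

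**Remark 5.3** (Fewer agents). The additive loss is already unbounded for each fixed $n\ge56$. Take $L=4$ and $M=10(n-26)(6/5)^4-1$, so that $11n/M<0.992$.

## 6 Impossibility of a better fixed partition

In this section we prove Theorem 1.3.

### Construction and proof overview

Every share must now consist of many items, so the prizes cannot grow. Instead, all members of a gadget will hold the same number of *coins*, and the prize will be one more coin. Between two gadgets we place a *changer*, whose bundle converts the amount reached so far into coins of the next denomination and a remainder in money.

Set
$$L=\lfloor n/30\rfloor,\qquad N=n-7L-1,\qquad t=160P,\qquad W_\ell=t+\ell,\qquad \eta=\frac1{2W_L}.$$
Then $N\ge3n/4$ and $7L\le N/3$. For $1\le\ell\le L$, let
$$K_\ell=\lfloor W_\ell/12\rfloor-1,\qquad c_\ell=\frac{W_\ell}{K_\ell+1},\qquad\lambda_\ell=\frac{c_\ell}{12}\in[1,2).$$

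First come $N$ leaders, then levels $L,\dots,1$, and then agent $n$. Level $\ell$ has seven agents: a gadget of scale $\lambda_\ell$, followed by a changer. Besides the gadget items, there are $7K_\ell+1$ coins of each type $\ell$, and money of total value
$$M=NW_L+t-1 .$$

The *face value* $\varphi$ counts money at its value, a coin of type $\ell$ as $c_\ell$, and gadget items as $0$. Coins are valued as follows.

- The leaders and agent $n$ value them at face value. Their valuation is thus $\varphi$.
- The changer of level $\ell$ values a coin of type $\ell$ at $(1+\eta)c_\ell$, and any other coin at $1-\eta$ times its face value.
- The gadget members of level $\ell$ value a coin of type $\ell$ at $60\lambda_\ell$, and any other coin at $0$.

Fix a weakly PO static outcome $A$. By Observation 2.1(c), no agent envies a later one.

**Lemma 6.1.** *The changer of level $\ell$ holds no coin of another type.*

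*Proof.* Each leader's bundle has face value at least that of each non-leader's bundle. So the leaders together hold face value at least $\frac Nn\varphi([m])\ge\frac34NW_L$. All coins together have face value at most $7LW_L\le\frac13NW_L$. Hence some leader has at least $\frac5{12}W_L>24$ in money.

If the changer held a coin of type $k\ne\ell$, that leader could buy it for $c_k<24$ while the changer is paid $(1-\eta)c_k$. This trade has profit $\eta c_k$. ∎

**Lemma 6.2.** *Suppose an agent arriving after level $\ell$ holds face value at least $W_{\ell-1}$. Then all coins of type $\ell$ are held in level $\ell$, and some agent of level $\ell$ holds face value at least $W_\ell$.*

*Proof.* Write $K,c,\lambda$ for $K_\ell,c_\ell,\lambda_\ell$, and let "coin" mean a coin of type $\ell$. The second assertion follows from the first, since one of the seven agents then holds at least $K+1$ coins. So suppose a coin $F$ is held outside level $\ell$. Its holder values it at most $c=12\lambda$.

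*The changer holds at least $K$ coins.* She envies no later agent, so her value is at least $(1-\eta)W_{\ell-1}$. If she holds $k\le K$ coins, then by Lemma 6.1 her money is at least
$$(1-\eta)W_{\ell-1}-(1+\eta)kc\ \ge\ W_{\ell-1}-kc-1\ =\ (K+1-k)c-2.\tag{2}$$
For $k<K$, this is at least $2c-2\ge(1+\eta)c$. She could then buy $F$ for $(1+\eta)c$ while its holder is paid $c$, for a profit of $\eta c$.

*Each gadget member holds at least $K$ coins.* A member $y$ does not envy the changer, so $v_y(A_y)\ge60\lambda K$. With fewer than $K$ coins she would have $u_y\ge60\lambda$. The gadget items are worth at most $40\lambda$ to her, so she would have at least $20\lambda$ in money. She could then buy $F$ for $13\lambda$ while its holder is paid $12\lambda$.

There are only $7K$ coins other than $F$, so each of the seven agents holds exactly $K$. By (2), the changer has at least $c-2\ge10\lambda$ in money.

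Each member $y$ has $v_y(A_y)=60\lambda K+u_y$, and she values the coins in each of the seven bundles at $60\lambda K$. Since she does not envy the changer, (G1) holds. Since she does not envy later members, (G2) holds. But $F$ is a prize, contradicting Lemma 5.1. ∎

*Proof of Theorem 1.3.* Suppose $\varphi(A_n)\ge t=W_0$. Apply Lemma 6.2 for $\ell=1,\dots,L$ in turn. It shows that the leaders and agent $n$ hold no coins, and that some agent of level $L$ holds face value at least $W_L$. So each leader holds at least $W_L$ in money, and agent $n$ holds at least $t$. The total exceeds $M$. Hence $v_n(A_n)<t$.

Next we bound her share. Since $c_\ell<24$ and $n=N+7L+1$,
$$\varphi([m])=NW_L+t-1+\sum_{\ell=1}^L(7W_\ell-6c_\ell)\ \ge\ nt+L(N-145).$$
For $n\ge1000$ we have $L\ge n/31$ and $N-145\ge0.6n$. So her share is at least $t+n/60$, and
$$\frac{v_n(A_n)}{\mathsf{PROP}_n}<\frac{t}{t+n/60}<\Bigl(1+\frac n{10^4P}\Bigr)^{-1}.$$

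Every agent has share at least $M/n\ge3t/4=120P$, and values every item below $120$. After rescaling each share to $P$, all item values are below $1$. Lemma 2.5 completes the proof. ∎

## 7 Impossibility of a better fPO guarantee with rebundling

In this section we prove Theorem 1.4. **Here we number the agents from the back**, so agent $1$ arrives last and agent $n$ arrives first.

### Construction and proof overview

Each agent needs at least the average value of the later bundles. Fractional Pareto optimality will force her to overshoot this average by half an item.

Let $w_r=P+H_{r-1}/2$. By (1),
$$\frac{w_1+\dots+w_{r-1}}{r-1}=w_r-\frac12\qquad(2\le r\le n).\tag{3}$$

Items have a *base value* $\beta$. A *small* item has base value $\delta$, for a sufficiently small $\delta$ of which the totals below are integer multiples. The items are:

- for each $2\le r\le n-1$, a set $E_r$ of small items with $\beta(E_r)=w_r-1$;
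- for each $2\le r\le n-1$, a *large* item $\sigma_r$ with $\beta(\sigma_r)=1$;
- a set $C$ of small items with $\beta(C)=w_1+w_n-1$.

The total base value is $V=\sum_rw_r-1$.

Agent $n$ has valuation $\beta$. Agent $1$ values small items at $\beta$ and large items at $0$. Any other agent $r$ has valuation $(1+2\eta)\beta$ on $E_r$, $(1+\eta)\beta$ on $\sigma_r$, and $\beta$ elsewhere. Write $\rho=1+2\eta$. We choose $\eta>0$ so small that
$$\rho^n(nw_n-1)<nw_n,\qquad 2\eta w_n<\tfrac12,\qquad \eta P\le\tfrac12(H_n-3).$$

**Lemma 7.1.** *In every fPO outcome, $v_1(A_1)<P$.*

*Proof.* Let $y_r=\beta(A_r)$. For $r\ge2$ we have $\beta\le v_r\le\rho\beta$, so Observation 2.1(b) gives
$$\rho\,y_r\ \ge\ v_r(A_r)\ \ge\ \frac{y_1+\dots+y_{r-1}}{r-1}.\tag{4}$$
By induction, $y_r\ge\rho^{-(r-1)}y_1$. Thus $n\rho^{-n}y_1\le V\le nw_n-1$, which implies $y_1<w_n\le\beta(C)$. So some agent other than agent $1$ holds an item of $C$.

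Take weights $\mu$ as in Proposition 2.2, scaled so that the largest is $1$. All agents value $C$ equally, so the agent just found has weight $1$. She values every item at least at its base value. Consequently,
$$\mu_rv_r(g)\ge\beta(g)\qquad\text{whenever }g\in A_r.\tag{5}$$

Suppose $v_1(A_1)\ge P$, so that $y_1\ge w_1$. We show by induction that $y_r\ge w_r$ for $2\le r\le n-1$. By (3) and (4),
$$v_r(A_r)\ge w_r-\tfrac12>\rho(w_r-1)=v_r(E_r).$$
So agent $r$ holds an item $g\notin E_r$, and (5) gives $\mu_r(1+\eta)\ge1$. For each $e\in E_r$ and each agent $q\ne r$, it follows that
$$\mu_rv_r(e)>\beta(e)\ge\mu_qv_q(e).$$
Hence she holds all of $E_r$. If $g\ne\sigma_r$, then (5) gives $\mu_r=1$, and the same comparison applies to $e=\sigma_r$. In either case she holds $E_r\cup\{\sigma_r\}$, so $y_r\ge w_r$.

Finally, $y_n=v_n(A_n)\ge w_n-\frac12$ by (3) and (4). Then $\sum_ry_r\ge\sum_rw_r-\frac12>V$, a contradiction. ∎

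*Proof of Theorem 1.4.* By (1), every agent has share at least
$$\frac{V-(n-2)}n\ \ge\ P+\frac{H_n-3}2 .$$
Since $H_n>\ln n$, Lemma 7.1 gives the stated bound for the agent who arrives last.

Every other agent has share at least $(1+\eta)P$ and item values at most $1+\eta$, so her share can be rescaled to $P$. The last agent values only small items. For small enough $\delta$, her share can be rescaled to $Q$ with all her item values at most $1$. ∎

## 8 Directions for future work

***Ordinary Pareto optimality with rebundling.*** Theorem 1.4 is proved only for fPO outcomes. We do not know whether the rate $(\log n)/P$ can be improved when PO suffices.

***Some positive fraction.*** We have no positive counterpart to Theorem 1.1 for unrestricted instances. Is there $\gamma(n)>0$ such that every instance has a PO outcome with $v_i(A_i)\ge\gamma(n)\,\mathsf{PROP}_i-1$ for all $i$?

***Few agents.*** By Remark 5.3, the additive loss is unbounded with $56$ agents. The least number of agents for which this happens remains open.
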